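# Memory-Augmented Monte Carlo Tree Search without Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-Augmented Monte Carlo Tree Search (M-MCTS) blends the mean outcome of a state with a count-weighted average over similar states. The blending weight $\lambda$ is decayed to remove bias. This paper asks when a constant weight suffices, with no assumption that similar states have similar values. With the usual top-$M$ addressing, every positive constant can fail. If only siblings are addressed, convergence is guaranteed exactly when $\lambda\le 2/(2+\sqrt{M-1})$, for $M\ge6$ and at any depth. If the full memory is addressed in a tree of depth $H$, the threshold is exactly $1/(2H)$ for one player and $2/(H^2+H+2)$ for two. The last value allows the similarities to change during the search, and is tight to within one ply when they are fixed. Two-player search is more fragile because a memory can make it oscillate forever.

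## 1 Introduction

Monte Carlo Tree Search (MCTS) evaluates each state from the simulations that pass through it. M-MCTS (Xiao, Mei, and Müller 2018) also uses the statistics of other states, weighted by their similarity and their visit counts. Its analysis concerns a single query and assumes that the addressed states have nearly equal values. Learned features come with no such guarantee, so the algorithm lets the weight $\lambda$ of the memory decay.

However, this memory differs from a fixed heuristic, because the search determines its weights. A bad state that is rarely visited has little influence on its neighbours. This reduces the bias, which in turn makes bad states rarer. It is natural to ask whether this feedback can replace the decay: *for which constant $\lambda$ does the search converge, however wrong the similarities are?*

We find the following thresholds. At or below each positive threshold, $t$ simulations almost surely contain only $O(\log t)$ suboptimal moves. Above it, they can contain $\Omega(t)$.

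| Addressing | One player | Two players |
|---|---|---|
| Top $M$ states ($M\ge2$, $H\ge3$) | $0$ | $0$ |
| Top $M$ siblings ($M\ge6$) | $2/(2+\sqrt{M-1})$ | $2/(2+\sqrt{M-1})$ |
| Full memory | $1/(2H)$ | $2/(H^2+H+2)$ |

Section 2 gives the model. Section 3 treats top-$M$ addressing, and Section 4 the full memory. Section 5 constructs the oscillating two-player searches. Sections 6 and 7 discuss related work and open questions.

## 2 Preliminaries

### The Setting

Consider a finite tree of depth at most $H$ whose root $s_0$ belongs to Max. In a *one-player* tree Max makes every move. In a *two-player* tree Max and Min alternate. Each leaf $x$ produces i.i.d. integrable outcomes with mean $V^*(x)$, and $V^*$ extends to the other nodes by minimax. All values are from Max's point of view. A child $y$ of $s$ has gap $\Delta_y=|V^*(s)-V^*(y)|$ and is *suboptimal* if $\Delta_y>0$.

Each leaf starts with a count $N_x\ge1$ and an estimate $\hat V(x)$, which is then updated as a running mean. This allows prior statistics, as used in the implementation of M-MCTS. At an internal node, $N_s=\sum_yN_y$ and $\hat V(s)=\sum_yN_y\hat V(y)/N_s$, with sums over the children. We write $t=N_{s_0}$.

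### Tree Search with Memory

The memory contains every node. Given a kernel $K\ge0$, the memory value of $y$ is

$$m(y)=\frac{\sum_iK(y,i)N_i\hat V(i)}{\sum_iK(y,i)N_i}.\tag{1}$$

Fix $c>0$ and $\lambda\in(0,1)$. Put $\gamma=\lambda/(1-\lambda)$ and $\beta_s=c\sqrt{\log N_s}$. Each simulation descends from the root to a leaf. At a Max node $s$ it selects a child maximizing

$$I(y)=(1-\lambda)\hat V(y)+\lambda m(y)+\beta_s/\sqrt{N_y}.\tag{2}$$

At a Min node it subtracts the last term, the *bonus*, and minimizes. This is the direct form of M-MCTS, in which the memory is queried at every selection.

The *cosine kernel* of M-MCTS is $K(y,i)=\exp(\cos(\phi(y),\phi(i))/\tau)$, where $\phi$ is a feature map. We study three addressing schemes.

- **Top-$M$:** a cosine kernel restricted to the $M$ nodes most similar to $y$.
- **Sibling top-$M$:** $K(y,\cdot)$ is supported on at most $M$ children of the parent of $y$, and has a positive maximum at $y$.
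- **Full:** $\kappa\le K\le1$ for a constant $\kappa>0$. After scaling, this includes every cosine kernel.

In the last two schemes the kernel may change arbitrarily between simulations, unless it is called *fixed*.

The search is *consistent* if the fraction of simulations containing a suboptimal move tends to zero almost surely. A weight $\lambda$ is *safe* for a scheme if the search is consistent for all trees, kernels and initial statistics. Our positive results prove more: almost surely, every suboptimal child $y$ of every node $s$ satisfies

$$\limsup_{t\to\infty}\frac{N_y}{\log N_s}\le\frac{c^2}{(1-\lambda)^2\Delta_y^2}.\tag{3}$$

All our counterexamples have deterministic outcomes and exact initial leaf estimates.

**Lemma 1.** *Almost surely, all estimates and memory values stay bounded, every node is visited infinitely often, $\hat V(x)\to V^*(x)$ at every leaf, and the change in each $\hat V(y)$ caused by one simulation tends to zero.*

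*Proof.* Boundedness follows from the strong law at the leaves. Suppose one child of $s$ is visited infinitely often and another finitely often. The second child's advantage in bonus then tends to infinity, a contradiction. Hence all nodes are visited infinitely often, and the leaf estimates converge. The last claim holds because the $k$th outcome of a leaf is $o(k)$. □

## 3 Top-$M$ Addressing

### Unrestricted Addressing Needs Decay

The counts cannot correct an error when a bad neighbour is visited much more often than the queried state.

**Theorem 1.** *For $M\ge2$, no $\lambda>0$ is safe for top-$M$ addressing. Depth two suffices for one player, and depth three for two.*

*Proof.* Let $\epsilon=\lambda/4$. The children of the root are $M-1$ leaves $g$ of value $1-\epsilon$, another $M-1$ leaves $b$ of value $0$, and a node $a$. The children of $a$ are a leaf $x$ of value $1$ and $M-1$ leaves $y$ of value $1-2\epsilon$. Assign three orthogonal feature vectors to the groups $\{s_0,\text{all }g\}$, $\{x,\text{all }b\}$ and $\{a,\text{all }y\}$. Each node then addresses its own group.

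Start with $N_g=n$, $N_b=N_y=\lceil\log n\rceil$ and $N_x=1$. For large $n$, we show by induction that

$$N_a,N_b=\Theta(\log t),\qquad N_x=O(\log\log t).$$

Under these bounds $m(x)$ and $m(b)$ are $o(1)$, and $m(g)=1-\epsilon+o(1)$. Also $\hat V(a)$, $m(a)$ and $m(y)$ equal $1-2\epsilon+o(1)$. Without bonuses, each of $x,a,b$ therefore trails a sibling by at least $\epsilon/2$. It is selected only while its count is at most $4\beta_s^2/\epsilon^2$, where $s$ is its parent. This gives the upper bounds.

The lower bounds follow from the initial counts until $t$ has doubled. Afterwards, some $g$ with count at least $\sqrt t$ was selected during $[t/2,t]$. At that moment all bonuses at the root were at most $2$, so $N_a,N_b\ge c^2\log(t/2)/4$. The constants obtained do not depend on those assumed, which closes the induction.

Almost all simulations thus select a suboptimal leaf $g$. For two players, insert above $a$ a Min node with one child and the features of $a$. □

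### A Sharp Threshold for Siblings

Siblings share the factor $\beta_s$. A worse sibling contributes a larger error but has a smaller count, and the balance between these effects gives a threshold.

**Theorem 2.** *Let $M\ge6$. With sibling top-$M$ addressing, (3) holds whenever*

$$\lambda\le\frac{2}{2+\sqrt{M-1}}.$$

*Every larger $\lambda$ fails on a tree of depth one with fixed cosine similarities.*

*Proof.* The condition is $(M-1)\gamma^2\le4$, and it implies $\lambda<1/2$. We work upwards from the leaves. Suppose the estimates of the children of $s$ converge to their values. It suffices to prove (3) at $s$, since this gives $\hat V(s)\to V^*(s)$. By symmetry let $s$ be a Max node. Let $x$ be an optimal child and set

$$D=\max\{0,\ \limsup\,(V^*(s)-I(x))\}.$$

Every child has $m(y)\le V^*(s)+o(1)$. Selecting $y$ therefore requires $\beta_s/\sqrt{N_y}\ge(1-\lambda)\Delta_y-D-o(1)$. Hence

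$$\limsup N_y/\beta_s^2\le((1-\lambda)\Delta_y-D)^{-2}\quad\text{if }(1-\lambda)\Delta_y>D.\tag{4}$$

It remains to show that $D=0$. Otherwise, take a subsequence along which $V^*(s)-I(x)\to D$, $V^*(s)-m(x)\to z$, and $x$ addresses a fixed set. Then $\beta_s/\sqrt{N_x}\to\lambda z-D\ge0$, so $z>0$. By (1) and $K(x,y)\le K(x,x)$,

$$\hat V(x)-m(x)\le\sum_y\frac{N_y}{N_x}\,(m(x)-\hat V(y))_+,\tag{5}$$

where the sum runs over the at most $M-1$ other addressed nodes. Terms with $\Delta_y<z$ eventually vanish. If $\Delta_y\ge z$, then $(1-\lambda)\Delta_y>\lambda z\ge D>0$, and (4) gives

$$\limsup\frac{N_y}{N_x}\le\left(\frac{\lambda z-D}{(1-\lambda)\Delta_y-D}\right)^2<\frac{\gamma^2z^2}{\Delta_y^2}.$$

Since $(\Delta-z)/\Delta^2\le1/(4z)$, every term of (5) has limit superior strictly below $\gamma^2z/4$. Thus $z<(M-1)\gamma^2z/4\le z$, a contradiction.

For the converse, take a leaf $x$ of value $1$, $M-1$ leaves $b$ of value $0$, and a leaf $g$ of value $1-\epsilon$. Place their features on a circle at angles $0$, $2\alpha$ and $3\alpha$. Then $x$ addresses itself and the $b$'s, while the other leaves address $g$ and the $b$'s. Choose $\alpha$ and then $\epsilon$ so small that

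$$\rho:=\frac{K(x,b)}{K(x,x)}\frac{(M-1)\gamma^2}{4}>1,\qquad 0<\epsilon<\lambda\Big(\frac{\rho}{1+\rho}-\frac12\Big).$$

Write $\beta=\beta_{s_0}$. Start with $N_g$ large, $N_x=1$ and $N_b\sim\beta^2/(1-\lambda)^2$. We maintain

$$N_x\le4\beta^2/\lambda^2,\qquad(1-o(1))\beta^2/(1-\lambda)^2\le N_b=O(\beta^2).$$

The upper bounds imply $I(g)=1-\epsilon+o(1)$ and $I(b)=\lambda(1-\epsilon)+\beta/\sqrt{N_b}+o(1)$. Comparing these when $b$ is selected preserves the upper bound on $N_b$. Comparing them at a selection of $g$ during $[t/2,t]$ gives the lower bound, which follows from the initial counts until $t$ has doubled. Finally, if $N_x>4\beta^2/\lambda^2-1$, then

$$I(x)\le1-\lambda+\frac{\lambda}{1+\rho}+\frac\lambda2+o(1)<I(g),$$

so $x$ is not selected. The bounds persist, and almost all simulations select $g$. □

For $M=50$, the best neighbourhood size in the Go experiments of Xiao, Mei, and Müller (2018), the sibling threshold is $2/9$.

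## 4 Addressing the Full Memory

### A Contraction Bound

With a full kernel, frequently visited leaves determine all memory values. Conversely, the spread of the memory values limits which leaves can be visited frequently.

**Theorem 3.** *Let $W=2H-1$ for one player and $W=H(H+1)/2$ for two. With full addressing, (3) holds whenever $\lambda\le1/(W+1)$.*

*Proof.* The condition is $\gamma W\le1$. Define

$$\delta=\gamma\limsup_{t\to\infty}\max_{y,y'}|m(y)-m(y')|<\infty.$$

Call a selection of $y$ at $s$ *regular* if $N_y>\sqrt{N_s}$. Only $O(\sqrt t)$ selections are not regular. A regularly selected child has bonus $o(1)$, so at a Max node it satisfies

$$\hat V(y)\ge\hat V(y')-\delta-o(1)\quad\text{for every child }y'\text{ of }s.\tag{6}$$

The symmetric statement holds at Min nodes.

*Step 1: estimates.* For $s$ at depth $d$, let $p_s$ and $q_s$ count the Max and Min levels among depths $d,\dots,H-1$. We claim that

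$$V^*(s)-p_s\delta-o(1)\le\hat V(s)\le V^*(s)+q_s\delta+o(1).\tag{7}$$

This holds at leaves. At a Max node, the upper bound follows by averaging over the children. For the lower bound, children with $N_y\le\sqrt{N_s}+1$ have total weight $o(1)$. The last selection of any other child was regular. By Lemma 1, the time of that selection tends to infinity, and the child's estimate has since changed by $o(1)$. Now apply (6) at that time with $y'$ optimal, and apply (7) to $y'$. Min nodes are symmetric.

*Step 2: frequent leaves.* Call a leaf *persistent* if infinitely many simulations reach it using only regular selections. All other leaves have count $O(\sqrt t)$. We claim that the values of persistent leaves lie in an interval of length $W\delta$.

For one player, (6) and (7) show that the first node selected has estimate at least $V^*(s_0)-H\delta-o(1)$. A parent's estimate is an average of its children's, so by (6) each further selection loses at most $\delta+o(1)$. Persistent values therefore lie in $[V^*(s_0)-(2H-1)\delta,\ V^*(s_0)]$.

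For two players, suppose $y$ is regularly selected infinitely often at a Max node $s$ of depth $d$. Then (6) and (7) give

$$0\le V^*(s)-V^*(y)\le(p_s+q_s)\delta=(H-d)\delta.$$

At a Min node the value rises by at most this amount. Adding the possible falls at Max levels and the possible rises at Min levels gives the length $\sum_{d<H}(H-d)\delta=W\delta$.

*Step 3: contraction.* Expand $m(y)$ as an average of leaf estimates. Leaf $x$ has weight at most $(H+1)N_x/(\kappa t)$, so leaves that are not persistent have weight $o(1)$. Every weight is also at least $\kappa$ times the corresponding weight for the kernel $K\equiv1$. The weights for any two nodes are thus within total variation distance $1-\kappa$. By Step 2,

$$\delta\le\gamma(1-\kappa)W\delta\le(1-\kappa)\delta,$$

so $\delta=0$. By (7), all estimates converge to the true values. Selecting a suboptimal $y$ now requires $\beta_s/\sqrt{N_y}\ge(1-\lambda)\Delta_y-o(1)$, which gives (3). □

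**Corollary 1.** *With two players, full addressing and $\lambda\le1/(2H)$, bound (3) holds on almost every run in which all estimates converge.*

*Proof.* By (6), the children of $s$ that are regularly selected infinitely often have limits in an interval of length $\delta$. The other children have vanishing weight, so the limit of $\hat V(s)$ lies in the same interval. Persistent values are therefore within $(H-1)\delta$ of the interval at the root. Step 3 applies with $W=2H-1$. □

### Tightness for One Player

In the remaining constructions, "$y$ *reads* $i$ with *mass* $w$" means that $K(y,i)N_i=w$. Unspecified entries of $K$ are zero, and we compare children by the score $\hat V+\gamma m$.

This simplification is harmless. Each construction keeps all ratios of counts bounded and tolerates a small fixed error in the scores. After choosing its other parameters, we add a small constant to $K$ and rescale to obtain a full kernel. We also multiply the initial counts by a large number. The bonuses and the effect of a single simulation are then negligible at all times.

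**Theorem 4.** *For one player, every $\lambda>1/(2H)$ fails with some fixed full kernel. Every $\lambda>1/H$ fails with some fixed full cosine kernel.*

*Proof.* Let $n=\lfloor1/\gamma\rfloor+1\le2H-1$ and choose $R\in(1/\gamma,n)$. Then $\gamma(R-1)<1<\gamma R$. Write $n-1=i+j$ with $0\le i,j\le H-1$. Each internal node has a *better* and a *worse* child:

| Node | Better child | Worse child |
|---|---|---|
| root | $a_i$ | $e_j$ |
| $a_h$, $1\le h\le i$ | $a_{h-1}$ | leaf $d_h$ of value $-h$ |
| $e_h$, $1\le h\le j$ | leaf $b_h$ of value $h-n$ | $e_{h-1}$ |

The leaves $a_0$ and $e_0$ have values $0$ and $-R$. Put $U=N_{a_0}$ and let $\Lambda$ be a large integer. Every better child reads only $e_0$. A worse child $w$ with subscript $h$ reads $a_0$ with mass $\Lambda^hU$ and itself with mass $N_w$. Define $r_w=N_w/(\Lambda^hU)$, and start with all $r_w=1$.

Suppose for now that $\hat V(a_h)$ and $\hat V(e_h)$ are close to $-h$ and $h-n$ for $h\ge1$. Each worse child's estimate then trails its sibling's by about $1$, except that $e_0$ trails by about $R-n+1\in(0,1)$. Its advantage from the memory is

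$$\gamma\Big(R+\frac{r_w}{1+r_w}\hat V(w)\Big).$$

As $r_w\to0$, this tends to $\gamma R>1$. As $r_w\to\infty$, it tends to $0$ for $e_0$, and otherwise to at most about $\gamma(R-1)<1$. So there is $B\ge2$, independent of $\Lambda$, such that $w$ wins if $r_w\le1/B$ and loses if $r_w\ge B$. This preserves three inequalities.

1. $r_w\le2B$, since $r_w$ rises only when $w$ is selected.
2. $r_w\ge1/(2B)$ for $w\in\{e_j,d_1,\dots,d_i\}$, since $U$ rises only when all these children lose.
3. $r_{e_{h-1}}/r_{e_h}\ge1/(3B^2)$, since this ratio falls only when $e_{h-1}$ loses to $b_h$.

All $r_w$ thus stay between positive constants independent of $\Lambda$. The estimates are then within $O(1/\Lambda)$ of the supposed values, which closes the induction for large $\Lambda$. The suboptimal child $e_j$ keeps a positive fraction of the simulations.

If $\lambda>1/H$, then $n\le H-1$. Take $i=0$ and $j=n-1$, and attach $k$ copies of the subtree $e_j$ to the root. Give $a_0$ and each $e_0$ a single leaf child of the same value, called $a'$ and $e'$. The depth is $n+1\le H$.

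First use a Gaussian kernel $\exp(-\|v_y-v_{y'}\|^2/2)$. Place the root, the leaf $a'$, and all leaves $e'$ at three points so distant that their interaction is negligible. Displace each worse child from $a'$, and each better child from $e'$, in its own orthogonal direction. Choose the distances to give kernel values $\Lambda^hk^{-2/3}$ and $k^{-1/6}$ respectively. The kernel between two nodes displaced from the same point is the product of their two values.

Redefine $r_w=N_w/(\Lambda^hk^{-2/3}U)$. Under inequalities 1–3, all counts in the copies are $\Theta(k^{-2/3}U)$ as $k\to\infty$. A worse child receives from the other worse children only $O(k^{-1/3})$ times its mass from $a'$. A better child receives mass $\Theta(k^{1/6}U)$ from the leaves $e'$ and $O(U)$ from all other nodes. For large $k$, the same induction therefore applies.

Finally, the features $\phi(y)=(1,\sqrt\tau\,v_y)$ have cosine $1-\tau\|v_y-v_{y'}\|^2/2+O(\tau^2)$. Their rescaled cosine kernel tends to the Gaussian kernel as $\tau\to0$. □

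## 5 Oscillation in Two-Player Trees

By Corollary 1, a failure near the two-player threshold of a deep tree requires estimates that never settle. We first design a cycle of visits and then a kernel that sustains it.

### A Cycle with Quadratic Range

Give each leaf an integer *rank*, and consider a periodic list containing every leaf. At any position in the list, the *nominal value* of a node is the value of the most recently listed leaf among those of highest rank in its subtree.

Call the list a *tour* if, both just before and just after each term $x$, every move on the path to $x$ is within $1$ of the best move according to nominal values. Put $D_0=0$, $D_1=1$ and $D_h=h+D_{h-2}$, so that $D_h+D_{h-1}=h(h+1)/2$.

**Lemma 2.** *For every $h\ge0$ there is a two-player tree $G_h$ of depth at most $h$, with ranks in $[0,h]$ and values in $[0,D_h]$, that has a tour. The nominal value of its root is always $0$, and each period ends with a leaf of value $D_h$.*

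*Proof.* Let $G_0$ be a leaf of value $0$ and rank $0$. Let $G_1$ have a leaf of value $0$ and rank $1$, and a leaf of value $1$ and rank $0$, listed in this order.

For $h\ge2$, the root has a leaf child $b$ of value $0$ and rank $h$, and a Min child $s$. The children of $s$ are a tree $A$ and a copy of $G_{h-2}$ with all values raised by $h$.

The tree $A$ is an alternating chain $a_{h-2},\dots,a_0$ ending in a leaf $a_0$. Each $a_k$ with $k\ge1$ also has a side leaf. If Max moves at $a_k$, its value is one less than the smallest value in the subtree $a_{k-1}$. If Min moves, it is one more than the largest. Shift the values of $A$ to be $1,\dots,h-1$, and give its leaves rank $h-1$.

A *down sweep* lists $a_0$ and then the side leaves of the Max nodes, from the bottom upwards. An *up sweep* does the same for the Min nodes. Following the chain is always the best move within $A$. When a side leaf is listed, its sibling has the value of the preceding term, so the move loses exactly $1$. The two sweeps leave $A$ with nominal values $1$ and $h-1$ respectively.

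The tour is a down sweep, then $b$, then an up sweep, then one period of the tour of $G_{h-2}$. The node $s$ has the nominal value of $A$, and the moves to $s$ and to $A$ are always best. The move to $b$ compares $0$ with $1$. The move to $G_{h-2}$ compares $h$ with $h-1$. □

Fix an integer $P$, and define the *normalized count* $[x]=N_x/\Lambda^{4P\,\mathrm{rank}(x)}$. In this section, asymptotic notation refers to $\Lambda\to\infty$.

**Lemma 3.** *Let $x$ be the current term of a tour, and let $\gamma(u-\ell)>1$. Assume the following.*

1. *All normalized counts are within a factor $\Lambda^{4P-1}$ of each other.*
2. *They arise, by increasing $[x]$ alone, from normalized counts that decrease by factors of at least $\Lambda$ from the most to the least recently listed leaf before this term.*
3. *Up to $o(1)$, each child on the path to $x$ has as its memory value whichever of $\ell,u$ the moving player prefers, and its siblings have the other.*

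*Then, for large $\Lambda$, a simulation entering the tree reaches $x$.*

*Proof.* Before the increase, all estimates are within $O(1/\Lambda)$ of their nominal values. The increase moves the estimates of the ancestors of $x$ towards $V^*(x)$. It moves one by only $O(1/\Lambda)$ unless $x$ has highest rank in that subtree. Each estimate therefore lies between its nominal values before and after the term $x$, up to $o(1)$. Every required move loses at most $1+o(1)$ in estimate and gains $\gamma(u-\ell)-o(1)$ from the memory. □

### Sustaining the Cycle

**Theorem 5.** *Let $\lambda_H=2/(H^2+H+2)$. For two players and full addressing, no $\lambda>\lambda_H$ is safe. If $H\ge3$, every $\lambda\ge\lambda_{H-1}$ fails with a fixed kernel.*

*Proof.* Write $-G_h$ for $G_h$ with the values negated and the players exchanged.

For the first claim, replace the rank-$H$ leaf of $G_H$ by $-G_{H-1}$ with its ranks raised by $H$. In the tour, replace that leaf by one period of the tour of $-G_{H-1}$. This gives a tour, of period $P$ say, with extreme values $u=D_H$ and $\ell=-D_{H-1}$. The condition $\lambda>\lambda_H$ says that $\gamma(u-\ell)>1$.

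In stage $n$, let the nodes read extreme leaves as Lemma 3 requires, until the $n$th term has normalized count $\Lambda^{3n}$. Start at a large $n$ with the counts that the earlier stages would have left. The search follows the tour forever, and every leaf keeps a positive fraction of the simulations. It is therefore inconsistent.

With a fixed kernel, the stage has to be recorded in the counts themselves.

*The tree.* Choose $g_+$ slightly above $\gamma D_{H-2}$ and $g_-$ slightly above $\gamma D_{H-1}$. Put $u=g_++D_{H-2}$ and $\ell=-g_--D_{H-1}$. Then

$$g_+<\gamma u<(1+\gamma)g_+,\qquad g_-<\gamma|\ell|<(1+\gamma)g_-,\qquad\gamma(u-\ell)>1.\tag{8}$$

A *high gadget* is $G_{H-2}$ raised by $g_+$. A *low gadget* is $-G_{H-1}$ lowered by $g_-$. The children of the root are six low gadgets and a Min node $S$. The children of $S$ are six high gadgets and a Max node $Z$.

Let $T\ge2$ bound the periods of both tours. Extend each period to length $2T$ by appending new siblings of its last leaf, with the same value and rank. The lists remain tours. Set $P=6T$, and give $Z$ the *clock leaves* $z_n$, indexed modulo $P$, of value $0$ and rank $H$.

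Assign two high and two low gadgets to each residue modulo $3$. A gadget is *active* in the stages with its residue, and is assigned the next term of its tour in each of them. Offset the two gadgets of each pair by $T$ terms. The four gadget leaves of stage $n$ then include appended leaves $u_n$ and $\ell_n$ of values $u$ and $\ell$. Each of these occurs only in stages congruent to $n$ modulo $P$.

*The kernel.*

- $S$ reads only $\ell_0$, and $Z$ reads only $u_0$.
- A gadget root reads $z_n$ with mass $[z_n]$, for each of its active stages $n$ modulo $P$. Call the total its *on mass*.
- It also reads each of its own leaves $x$ with mass $[x]$. For each active $n$, it reads $u_{n+1}$ with mass $[u_{n+1}]/\Lambda$ if it is high, and $\ell_{n+1}$ with mass $[\ell_{n+1}]/\Lambda$ if it is low. Call this total its *off mass*.
- Any other gadget node reads, for each active $n$, one of $u_{n-1},\ell_{n-1}$ with mass equal to its normalized count. It reads the one preferred by the player at its parent if it lies on the path assigned for stage $n$, and the other one otherwise.
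- $z_n$ reads $\ell_{n-2},u_{n-1},z_n,\ell_{n+1}$ with masses $\Lambda^4[\ell_{n-2}]$, $\Lambda[u_{n-1}]$, $[z_n]$ and $[\ell_{n+1}]$.

While normalized counts are within a factor $\Lambda^{4P-1}$, the gadget roots have estimates $g_++o(1)$ or $-g_-+o(1)$, and $S,Z$ have estimates $o(1)$. On mass carries the value $0$. Off mass carries values at least $g_+$ for a high gadget and at most $-g_-$ for a low one. By (8), there is a constant $B>\max(2,u/|\ell|,|\ell|/u)$ with the following property.

> (R) A gadget beats its sibling $S$ or $Z$ if its on mass is at least $B$ times its off mass. It loses if its off mass is at least $B$ times its on mass.

*The induction.* Put $C=6B^3$. *Checkpoint $n$* is a state for which there are levels $L_j$, $j\le n$, such that:

- $L_{j+1}/L_j\in[\Lambda^3/C,\ C\Lambda^3]$, and $L_n=\Lambda^3[\ell_{n-1}]$;
- every clock or gadget leaf whose latest stage up to $n$ is $j<n$ has normalized count in $[L_j/C,\ CL_j]$;
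- $[z_n]$ has just reached $\Lambda^2L_{n-1}$, and the gadget leaves of stage $n$ are within a factor $2B$ of it.

Start at a checkpoint with $L_j=\Lambda^{3j}$. From checkpoint $n$, write $L=L_n$ and run until $[z_{n+1}]$ reaches $\Lambda^2L$. We prove the following by induction on simulations, with error terms uniform in $n$.

(a) Only clock and gadget leaves of stages $n$ and $n+1$ are reached. Gadget leaves of stage $n+1$ are reached only after $z_{n+1}$ has been.

(b) Gadget leaves of stage $n$ stay within a factor $2B$ of $[z_n]$. Those of stage $n+1$ satisfy $[z_{n+1}]/B-o(L)\le[x]\le B[z_{n+1}]+o(L)$.

(c) $[z_n]\le3B^2L$, and $z_{n+1}$ is reached only when $[u_n]\ge L/B$.

These statements keep all normalized counts within a factor $O(\Lambda^{3P+3})\le\Lambda^{4P-1}$, so (R) applies.

*Selections at $Z$.* Every clock leaf except $z_n$ and $z_{n+1}$ has memory value $\ell+o(1)$. For $z_j$ with $n+3-P\le j\le n-1$, the mass $[\ell_{j+1}]=\Omega(\Lambda^2L_j)$ dominates $\Lambda[u_{j-1}]+[z_j]=O(L_j)$. For $z_{n+2}$, the mass $\Lambda^4[\ell_n]$ dominates, because $[u_{n+1}]$ grows only after $[\ell_n]=\Omega(L)$ and stays $O(\Lambda^2L)$. The remaining two leaves satisfy

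$$m(z_n)=\frac{\ell\,[\ell_{n+1}]}{[z_n]+[\ell_{n+1}]}+o(1),\qquad m(z_{n+1})=\frac{\ell L+u\,[u_n]}{L+[u_n]+[z_{n+1}]/\Lambda}+o(1).$$

Until $z_{n+1}$ is first selected, $m(z_n)=o(1)$. That first selection requires $\ell L+u[u_n]\ge-o(L)$, and hence $[u_n]\ge L/B$. From then on $m(z_{n+1})\ge-o(1)$, since this numerator cannot decrease. No other clock leaf is therefore selected.

If $[z_{n+1}]\ge\sqrt\Lambda L$, then (b) and (c) give $m(z_n)=\ell+o(1)$, so $z_n$ is not selected. Otherwise, $[z_n]\ge2B^2L$ implies $[u_n]\ge BL$. Then $m(z_{n+1})$ exceeds a positive constant, and again $z_n$ is not selected. This proves (c).

*Selections of gadgets.* A gadget active in stage $n-1$ has on mass $O(L_{n-1})$ and off mass $\Omega(\Lambda L_{n-1})$, so it is not selected.

Consider a gadget active in stage $j\in\{n,n+1\}$, with assigned leaf $x$. The memory values of its nodes below the root are dominated by $u_{j-1}$ or $\ell_{j-1}$. By Lemma 3, a simulation entering the gadget reaches $x$. By (R), this happens only when off mass is less than $B$ times on mass. Likewise, a clock leaf is reached only when on mass is less than $B$ times off mass.

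For $j=n$, the on mass is $(1+o(1))[z_n]$ and the off mass is at least $[x]$. Whenever $z_n$ is selected, the off mass is $[x]+o([z_n])$. Indeed, the term from stage $n+1$ grows only after $[z_n]=\Omega(L)$, and it is $O(L/\sqrt\Lambda)$ as long as $z_n$ can be selected. This proves the first part of (b).

For $j=n+1$, the on mass is $[z_{n+1}]+O(L_{n-2})$. The off mass is $[x]+o(L)$ and is also $\Omega(\Lambda^2L_{n-2})$. The gadget therefore loses until $z_{n+1}$ has been reached, and the second part of (b) follows. This also completes (a).

All counts are bounded during this run, so it ends. By (b) and (c), the leaves of stage $n$ then have normalized counts in $[L/C,CL]$. Setting $L_{n+1}=\Lambda^3[\ell_n]$ gives checkpoint $n+1$.

All ratios of counts thus stay bounded forever, and the low gadgets keep a positive fraction of the simulations. They are suboptimal, since their values are negative and $V^*(S)=0$. □

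## 6 Related Work

The memory value (1) and its use in the tree policy come from Xiao, Mei, and Müller (2018), who build on UCT (Kocsis and Szepesvári 2006). Earlier methods that share statistics include RAVE (Gelly and Silver 2011), mNN-UCT (Srinivasan et al. 2015) and KR-UCT (Yee, Lisý, and Bowling 2016). KR-UCT already uses count-weighted kernel regression among sibling actions. Zhu et al. (2025) analyze a related optimizer, with error bounds that depend on the continuity of the objective at the scale of the bandwidth. Our guarantees assume no relation between similarity and value.

The closest positive result we know is by Schmöcker et al. (2025). They prove convergence in probability when sibling actions are grouped and a second UCT rule chooses within a group. Theorem 2 concerns a different selection rule. It allows weighted, overlapping and changing neighbourhoods, and gives an almost sure logarithmic bound with an exact threshold. Lanctot et al. (2014) give a constant weight to a minimax heuristic and obtain consistency through a solver. Banerjee and Gopalan (2023) identify instances on which misspecified bandit algorithms succeed, whereas our thresholds cover all instances.

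The counting argument behind (4) follows Auer, Cesa-Bianchi, and Fischer (2002). Cycles with geometrically growing phases go back to Shapley's (1964) example for fictitious play. Jehiel and Satpathy (2024) show that pooled payoff averages can cycle when choices determine what is pooled. Section 5 shows how much such cycling lowers the safe weight in a game tree.

## 7 Conclusion and Future Work

Visit counts can correct an arbitrarily misleading memory without any decay of its weight. They do so for sibling addressing and for full addressing, up to the thresholds proved here. Unrestricted top-$M$ addressing has no safe constant weight.

The results are asymptotic and worst-case, and the counterexamples use large chosen initial counts. We have not determined the thresholds for a search that starts without priors, or for the faster form of M-MCTS that backs up memory values from leaves. Two gaps also remain for full addressing. With a fixed kernel and two players, the threshold lies between $\lambda_H$ and $\lambda_{H-1}$. The sharp constructions use asymmetric kernels. For cosine kernels, the one-player threshold lies between $1/(2H)$ and $1/H$, and the order of the two-player threshold is open.
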